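# Obstructions to Lipschitzian Approximation by Quasi-Convex and Convex Functions in Hölder Norms

Claude

*Autonomous unpublished manuscript*

Given a bounded open convex subset of $R^n$, we consider operators which assign a quasi-convex (convex) function to each smooth function and leave it unchanged if it is already quasi-convex (convex). Every selection of best approximations is such an operator, and Ubhaya found selections which are Lipschitzian in the uniform norm. It is shown that, for $n\ge2$, no such operator is Lipschitzian, or even uniformly continuous, in the $C^1$ norm. For the quasi-convex problem with $n\ge2$, the same holds in the Hölder norm of every order $s>0$. For the convex problem with $n\ge4$, an operator which is Lipschitzian in the norm of order $s$ exists if and only if $s=0$ or $s\ge2$.

## 1. Introduction

Ubhaya [12] proved that, on any convex subset of $R^n$, the greatest quasi-convex (convex) minorant of a bounded function depends nonexpansively on that function in the uniform norm. He deduced that best approximations can be selected with Lipschitz constant 2. In this article we ask whether such stability can be obtained in a norm which also measures slopes or higher derivatives. In two or more variables it already fails for slopes. The failure persists if an arbitrary Lipschitz constant is allowed and the requirement of best approximation is dropped.

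Let $S\subset R^n$ be nonempty, bounded, open, and convex, and let $\|\cdot\|$ be the uniform norm on $S$. For $s>0$, put $r=\lceil s\rceil$ and $\alpha=s-r+1\in(0,1]$. Let $B^s$ be the space of $C^{r-1}$ functions on $S$ with finite norm

$$\|f\|_s=\max\Big\{[f]_s,\ \max_{|\nu|\le r-1}\|\partial^\nu f\|\Big\},\qquad [f]_s=\max_{|\nu|=r-1}\ \sup_{X\ne Y}\frac{|\partial^\nu f(X)-\partial^\nu f(Y)|}{|X-Y|^\alpha}.$$

Let $B^0$ be the space of bounded functions, with $\|f\|_0=\|f\|$. We denote by $C^\infty$ the restrictions to $S$ of smooth functions on $R^n$. For integer $s$, the norm $\|\cdot\|_s$ is equivalent on $C^\infty$ to the usual $C^s$ norm.

Let $K$ be the set of quasi-convex (convex) functions on $S$. A *retraction of order $s$* is a mapping

$$T:C^\infty\to K\cap B^s\quad\text{with}\quad T(f)=f\ \text{ for all } f\in K\cap C^\infty. \tag{1.1}$$

It is *$L$-Lipschitzian* if

$$\|T(f)-T(h)\|_s\le L\|f-h\|_s\qquad\text{for all } f,h\in C^\infty. \tag{1.2}$$

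Uniform continuity also refers to $\|\cdot\|_s$ on both sides. Any operator which selects approximations from $K\cap B^s$ that are best to within a constant factor, in any norm, satisfies (1.1). Requiring $T$ to be defined only on smooth functions strengthens the negative results.

We show that no uniformly continuous retraction of order $s$ exists in the following cases:

(a) the quasi-convex problem, with $n\ge2$ and $s>0$;

(b) the convex problem, with $n\ge2$ and $s=1$;

(c) the convex problem, with $n\ge4$ and $0<s<2$.

Section 2 contains a finite-dimensional lower bound common to the three cases. Case (a) is treated in Section 3, and (b) and (c) in Section 4. In Section 5, we give Lipschitzian retractions for both problems when $n=s=1$, and for the convex problem when $s\ge2$. Hence the condition $n\ge2$ cannot be removed from (a) or (b), and the range of $s$ in (c) is exact. In particular, for $n\ge4$ the convex problem has a Lipschitzian retraction of order 0 and one of order 2, but none of any intermediate order.

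Lipschitzian selections for these and related classes were studied in [11–14], always in the uniform norm. In Hilbertian Sobolev norms, the metric projection onto the convex functions is nonexpansive; see [1] for its computation. Under suitable growth conditions, the convex envelope inherits smoothness up to $C^{1,1}$ [6, 9]. These regularity results concern the envelope of one function, whereas (1.2) concerns differences, for an arbitrary operator. We know of no earlier result excluding all Lipschitzian retractions onto either cone.

Our proofs use two known facts. One is Lindenstrauss's linearization of Lipschitzian retractions onto subspaces [10], which also underlies the construction in [8] of compact convex sets that are not Lipschitz retracts. The other is the growth of the projection constants associated with the diamond graphs of [7], due to Dilworth, Kutzarova, and Ostrovskii [4, 5]. The new step is to find these graphs within $K$. We apply $T$ to perturbations of a suitable member of $K$, so that the resulting perturbations of the output are forced to be constant (convex) along prescribed segments. Unions of such segments then serve as the vertices of a graph.

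## 2. Preliminaries

This section collects the tools needed for both problems.

After a translation and a dilation, which replace the norms by equivalent ones, we assume that $[-2,2]^n\subset S$. Let $s>0$. The letter $C$ denotes constants depending only on $n$ and $s$, and $\mathbf e_1,\dots,\mathbf e_n$ are the coordinate vectors. We fix a smooth nondecreasing function $\theta$ which is 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$.

If $f$ is smooth, $0<\delta\le1$, and $|\partial^\nu f|\le a\delta^{-|\nu|}$ for $|\nu|\le r$, then

$$\|\delta^sf\|_s\le Ca. \tag{2.1}$$

This is seen by treating $|X-Y|\le\delta$ and $|X-Y|>\delta$ separately, and it also holds with $R^n$ in place of $S$. An $r$th difference is an $(r-1)$-fold integral of a first difference of the $(r-1)$th derivative. Hence, for $g\in B^s$ and points in $S$,

$$\Big|\sum_{j=0}^r(-1)^j\binom rj g(X+j\delta\mathbf e_i)\Big|\le\delta^s[g]_s. \tag{2.2}$$

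By the Arzelà–Ascoli theorem, closed balls of $B^s$ are compact in the uniform norm. We let a parameter $\tau$ tend to zero through $1/3,1/4,\dots$ along a fixed free ultrafilter. Every family $g_\tau$ bounded in $B^s$ then has a uniform limit $\operatorname{Lim}g_\tau$, and $\|\operatorname{Lim}g_\tau\|_s\le\limsup\|g_\tau\|_s$.

**LEMMA 2.1.** *If there is a uniformly continuous retraction of order $s$, then there is a Lipschitzian one.*

*Proof.* Subdividing the segment from $f$ to $h$ gives $\|T(f)-T(h)\|_s\le L\|f-h\|_s+1$, with $L$ independent of $f$ and $h$. Also $T(0)=0$. Since $K$ is a uniformly closed cone, $f\mapsto\operatorname{Lim}\tau T(f/\tau)$ satisfies (1.1) and (1.2). ∎

We next describe the diamond graph of level $k\ge1$. Let $m=2^k$ and $E=\{0,\dots,m-1\}^2$. An element $e=(c,i)$ of $E$ is an *edge*, in column $c$ and row $i$. A *block* of length $2^j$ is a set of columns $\{t2^j,\dots,(t+1)2^j-1\}$. A *vertex* consists of a height $i\in\{0,\dots,m\}$ and a block of length $\gcd(i,m)$. The edge $e=(c,i)$ joins the vertices $e^-$ and $e^+$, of heights $i$ and $i+1$, whose blocks contain $c$.

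For a real function $u$ on the vertices, put

$$du(e)=u(e^+)-u(e^-).$$

Let $W\subset R^E$ be the subspace of all $du$. We give $R^E$ the maximum norm $|\cdot|_\infty$.

The growth in $k$ in the next proposition is known from [4, 5], together with [10]. We include a short proof of the form we need.

**PROPOSITION 2.1.** *Let $\Phi_j:R^E\to R^E$, $j=1,2,\dots$, have Lipschitz constants at most $A$. Suppose that $\operatorname{dist}(\Phi_j(\xi),W)\to0$ for every $\xi\in R^E$, and that $\Phi_j(\xi)\to\xi$ for every $\xi\in W$. Then $A\ge k/2$.*

*Proof.* A subsequence converges pointwise to an $A$-Lipschitzian mapping of $R^E$ onto $W$ which fixes $W$. Lindenstrauss's theorem states that a reflexive subspace of a Banach space which admits such a mapping is the range of a linear projection of norm at most $A$; see [10] or [3, Section 7.1]. Let $\Pi$ be such a projection onto $W$, and let $Z_e$ be the row of $I-\Pi$ with index $e$. Each $Z_e$ is orthogonal to $W$, and

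$$\sum_{e'\ne e}|Z_e(e')|\le A. \tag{2.3}$$

Let $D\subset E$ be a dyadic square of side $2^j$, $1\le j\le k$. Let $\omega_D$ be 1 on the left half of its columns, $-1$ on the right half, and 0 outside $D$. All columns of $D$ are paths with the same two end vertices, so $\omega_D$ is orthogonal to $W$. Consequently,

$$|D|=\langle\omega_D,(I-\Pi)\omega_D\rangle\le\sum_{e\in D}|\langle Z_e,\omega_D\rangle|. \tag{2.4}$$

For $e\in D$, let $D'$ be the quarter of $D$ containing $e$, and $D''$ the other quarter in the same columns. Then $1_{D'}-1_{D''}\in W$. Indeed, in these columns and at heights strictly between the bottom and top of $D$, let $u$ be the distance to the nearer of those two heights. Put $u=0$ elsewhere. Blocks at the intermediate heights have length at most $2^{j-1}$, so $u$ is well defined on vertices, and $du=\pm(1_{D'}-1_{D''})$.

Thus $Z_e$ has equal sums over $D'$ and $D''$, which gives

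$$|\langle Z_e,\omega_D\rangle|\le2\sum_{e'\in D\setminus D'}|Z_e(e')|.$$

For fixed $e$, the $k$ sets $D\setminus D'$ partition $E\setminus\{e\}$. Summing (2.4) over all $D$ and using (2.3), we obtain $k|E|\le2A|E|$. ∎

## 3. Retractions onto Quasi-Convex Functions

Here $K$ is the set of quasi-convex functions and $n\ge2$. We write $x=x_1$, $z=x_2$, and regard the $(x,z)$-plane as a subspace of $R^n$. We first show that a retraction can be used to make functions constant on segments.

**PROPOSITION 3.1.** *Suppose that there is an $L$-Lipschitzian retraction $T$ of order $s>0$. Let $\gamma_1\le\dots\le\gamma_q$ be real convex functions on $R$, not necessarily distinct. For each $j$, let $I_j\subset S$ be a nondegenerate closed segment in the graph of $\gamma_j$. Then there is an $L$-Lipschitzian mapping $Q:C^\infty\to B^s$ such that*

(i) *$Q(f)$ is constant on each $I_j$, for every $f$;*

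(ii) *$Q(v)=v$ if $v$ is a smooth function of $(x,z)$ which is locally constant near $\bigcup I_j$.*

*Proof.* Call a smooth function $H$ of $(x,z)$ *regular* on a set if, at each point of that set, $D^2H(w,w)>0$ whenever $w\ne0$ and $DH(w)=0$. On a convex set this is a classical sufficient condition for quasi-convexity (cf. [2]), since it excludes an interior maximum on any segment. On a compact set, it is preserved by perturbations with small first and second derivatives.

Suppose that $\Gamma(x,t)$ is smooth, $\Gamma_t>0$, $\Gamma_{xx}>0$, and $\Gamma(x,\cdot)$ maps $R$ onto $R$. Then

$$H(x,\Gamma(x,t))=-t \tag{3.1}$$

defines a smooth function on the plane. It is regular, because $w=(1,\Gamma_x)$ spans the kernel of $DH$ and $D^2H(w,w)=\Gamma_{xx}/\Gamma_t$.

Let $\gamma_j^\tau$ be the convolution of $\gamma_j$ with an even nonnegative mollifier supported in $[-\tau,\tau]$, the same for all $j$. Put

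$$\Gamma^0(x,t)=\gamma_1^\tau(x)+\sum_{j<q}\theta(t-j)\big(\gamma_{j+1}^\tau(x)-\gamma_j^\tau(x)\big)+\tau(x^2+t).$$

Then $\Gamma^0_t\ge\tau$ and $\Gamma^0_{xx}\ge2\tau$. For $|t-j|\le1/3$, we have $\Gamma^0=\gamma_j^\tau(x)+\tau(x^2+t)$. Let $H^0$ correspond to $\Gamma^0$ by (3.1), and let $\Omega$ be the closure of the projection of $S$ on the plane. Choose $M\ge1/\tau$ so that $MH^0+v$ is regular on $\Omega$ whenever the first and second derivatives of $v$ are bounded there by $1/\tau$.

We now make $H^0$ almost constant on a thin region beside each segment. Let $J_j$ be the projection of $I_j$ on the $x$-axis. Fix, independently of $\tau$, a smooth function $\varphi_j$ which is positive in the interior of $J_j$ and zero elsewhere, with $\varphi_j<1/10$ and $|\varphi_j''|<2$. Since $\tau/M\le1/9$, there is a smooth function $\sigma$ supported in $[0,1/3]$ with

$$0\le\sigma\le1,\qquad\sigma(\tau/M)=1,\qquad\sigma'\ge-10.$$

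The function

$$\Gamma(x,t)=\Gamma^0(x,t)+\tau\sum_j\varphi_j(x)\sigma(t-j)$$

still has $\Gamma_t>0$ and $\Gamma_{xx}>0$, so (3.1) defines a regular function $H$. Write

$$X_j(x,y)=\big(x,\ \gamma_j^\tau(x)+\tau(x^2+j+y)\big).$$

Then $H=H^0$ outside the compact sets $X_j(J_j\times[0,1/3])$, which converge to $I_j$ as $\tau\to0$. Evaluating $\Gamma$ at $t=j$, $j+\tau/M$, and $j+1/3$, we find

$$\begin{aligned}H(X_j(x,0))&=-j,\\ H(X_j(x,\varphi_j(x)))&\ge-j-\tau/M,\\ H(X_j(x,y))&\le-j-1/3\quad\text{for } y\ge1/3.\end{aligned}\tag{3.2}$$

Define

$$Q_\tau(f)=T(MH+f)-MH.$$

These mappings are $L$-Lipschitzian and vanish at 0. Hence $Q(f)=\operatorname{Lim}Q_\tau(f)$ exists and is $L$-Lipschitzian.

Let $v$ be as in (ii), and let $\tau$ be small. Near the sets $X_j(J_j\times[0,1/3])$, the function $v$ is locally constant, so $MH+v$ is regular there. On the rest of $\Omega$ it agrees locally with $MH^0+v$, which is regular by the choice of $M$. Thus $MH+v\in K$ and $Q_\tau(v)=v$. This proves (ii).

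To prove (i), fix an interior point of $J_j$. For $x,x'$ near this point, put

$$\lambda=\varphi_j(x),\qquad x''=x'+\frac{x-x'}{\lambda},\qquad y''=1+x'^2+\frac{x^2-x'^2}{\lambda}-x''^2.$$

If $x,x'$ lie in a sufficiently small neighborhood of the point, independent of $\tau$, then $x''$ is interior to $J_j$ and $y''\ge1/3$. Let

$$X=X_j(x,\lambda),\qquad Y=X_j(x',0),\qquad Z=X_j(x'',y'').$$

For small $\tau$, these points lie in $S$, and $\gamma_j^\tau=\gamma_j$ at $x,x',x''$. Since $\gamma_j$ is affine on $J_j$, we have $X=(1-\lambda)Y+\lambda Z$. Put $g=Q_\tau(f)$. The quasi-convexity of $MH+g$ and (3.2) give

$$g(X)-\tau\le\max\{g(Y),\ g(Z)-M/3\}.$$

Now $\|g\|\le L\|f\|_s$ and $M\to\infty$, so $g(X)\le g(Y)+\tau$ for small $\tau$. In the limit,

$$Q(f)(x,\gamma_j(x))\le Q(f)(x',\gamma_j(x')).$$

Interchanging $x$ and $x'$ shows that $Q(f)$ is locally constant on the relative interior of $I_j$. Continuity gives (i). ∎

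**THEOREM 3.1.** *If $n\ge2$ and $s>0$, there is no uniformly continuous retraction of order $s$ onto the quasi-convex functions.*

*Proof.* By Lemma 2.1, it suffices to exclude an $L$-Lipschitzian retraction. Assume that one exists, and fix $k$. We shall show that $k/2\le CL$.

We first draw the diamond graph in the plane. Put $\ell=1/(4m^2)$ and $\varepsilon=\ell^2$. To the edge $e=(c,i)$ assign the interval

$$J_e=[x_e-\ell,x_e+\ell],\qquad x_e=(4(cm+i)+1)\ell.$$

These intervals are disjoint subsets of $[0,1]$. Let $\gamma$ be the piecewise linear interpolant of $x^2/2$ at the multiples of $2\ell$. It is affine on each $J_e$, with slope in $[0,1]$, and its slope increases by $2\ell$ at each node. Let

$$\Lambda_i(x)=\sum_{c=0}^{m-1}\big(1-|x-x_{(c,i)}|/\ell\big)_+.$$

For $0\le\delta<\varepsilon/(4r)$, consider the functions $\gamma+i\varepsilon$, $0\le i\le m$, and

$$\gamma_{i,j}=\gamma+(i+1)\varepsilon-(\varepsilon-j\delta)\Lambda_i,\qquad0\le i<m,\quad1\le j\le r.$$

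They are totally ordered, and they are convex because $\varepsilon/\ell<2\ell$.

For a vertex $p$ of height $i$, take the smallest interval containing all $J_e$ with column in the block of $p$. Call the graph of $\gamma+i\varepsilon$ over this interval the *bar* of $p$. Distinct vertices have disjoint bars. For $e=(c,i)$, call the $r$ V-shaped graphs of $\gamma_{i,1},\dots,\gamma_{i,r}$ over $J_e$ the *teeth* of $e$. Let $A_p^\delta$ be the union of the bar of $p$ and the teeth of all edges with $e^+=p$. It is a connected finite union of segments in $S$. With $P_e=(x_e,\gamma(x_e)+i\varepsilon)$, we have

$$P_e\in A_{e^-}^\delta,\qquad P_e+j\delta\mathbf e_2\in A_{e^+}^\delta\quad(1\le j\le r). \tag{3.3}$$

As $\delta\to0$, the sets $A_p^\delta$ converge to the sets $A_p^0$, which meet one another only at the points $P_e$.

Next we encode vectors of $R^E$ as smooth functions. Let $\delta>0$, and let $U_e$ be the open disc of radius $\varepsilon/4$ about $P_e$. These discs are disjoint. Of all the bars and teeth, $U_e$ meets only the bar of $e^-$ and the teeth of $e$. On $U_e$ use the affine coordinates

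$$a=\ell(x-x_e),\qquad y=z-\gamma(x)-i\varepsilon,$$

whose partial derivatives have absolute value at most 1. On the bar $y=0$, and on the teeth $y\ge\max\{\delta,|a|\}$. Since $1/\sqrt2>2/3$, the function

$$\Theta_e=\theta\big(y/\sqrt{\delta^2+a^2}\big)$$

is 0 near the bar and 1 near the teeth. Every derivative of the fixed function $\theta(y/\sqrt{1+a^2})$ is bounded on $R^2$. Hence $|\partial^\nu\Theta_e|\le C\delta^{-|\nu|}$ for $|\nu|\le r$.

Let $\chi_e$ be a rescaled copy of a fixed cutoff function, supported in $U_e$ and equal to 1 within distance $\varepsilon/8$ of $P_e$. Define the linear mapping

$$F_\delta\xi=\delta^s\sum_e\xi(e)\chi_e\Theta_e.$$

The supports are disjoint and $\delta<\varepsilon$. Leibniz's rule and (2.1) therefore give

$$\|F_\delta\xi\|_s\le C|\xi|_\infty, \tag{3.4}$$

with $C$ independent of $k$ and $\delta$.

Apply Proposition 3.1 to all segments of the sets $A_p^\delta$, and put

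$$\lambda_e(g)=-\sum_{j=0}^r(-1)^j\binom rj g(P_e+j\delta\mathbf e_2),\qquad\Phi_\delta(\xi)(e)=\delta^{-s}\lambda_e(Q(F_\delta\xi)).$$

By (2.2) and (3.4), $\Phi_\delta$ is $CL$-Lipschitzian. If $g$ has a constant value $u(p)$ on each $A_p^\delta$, then (3.3) gives $\lambda_e(g)=du(e)$. Hence $\Phi_\delta$ takes its values in $W$.

It remains to show that $\Phi_\delta(du)\to du$ for each $u$. Remove from the sets $A_p^0$ the open discs of radius $\varepsilon/16$ about the points $P_e$. The remaining sets are compact and disjoint, so there is a smooth function $\psi(x,z)$ equal to $u(p)$ near the set belonging to $p$. Put

$$w=\Big(1-\sum_e\chi_e\Big)\psi+\sum_e u(e^-)\chi_e,$$

which does not depend on $\delta$, and

$$v=w+\delta^{-s}F_\delta(du)=\Big(1-\sum_e\chi_e\Big)\psi+\sum_e\chi_e\big(u(e^-)+du(e)\Theta_e\big).$$

Let $\delta$ be small. Near any point of $A_p^\delta$, each of the weights $1-\sum\chi_e$ and $\chi_e$ either vanishes or multiplies the constant $u(p)$. Thus $v=u(p)$ near $A_p^\delta$, and $Q(\delta^sv)=\delta^sv$. By (2.2),

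$$|\Phi_\delta(du)-du|_\infty\le\|Q(F_\delta(du))-Q(\delta^sv)\|_s\le L\delta^s\|w\|_s\to0.$$

Proposition 2.1 now gives $k/2\le CL$, which is false for large $k$. ∎

## 4. Retractions onto Convex Functions

Now let $K$ be the set of convex functions. The result for this problem is as follows.

**THEOREM 4.1.** *There is no uniformly continuous retraction of order $s$ onto the convex functions if either*

(i) *$n\ge2$ and $s=1$, or*

(ii) *$n\ge4$ and $0<s<2$.*

The counterpart of Proposition 3.1 gives only convexity along segments. We shall obtain approximate constancy, up to an affine function, by averaging over many translates. For this reason we state it on a large cube.

**PROPOSITION 4.1.** *Suppose that $n\ge2$ and there is an $L$-Lipschitzian retraction $T$ of order $s>0$. Let $N\ge1$, and let $I_1,\dots,I_q$ be nondegenerate closed segments in $[-2N,2N]^n$, all orthogonal to $\mathbf e_n$. To each smooth $f$ on $R^n$ with bounded derivatives of orders $0,\dots,r$, one can assign a function $Q(f)$ on this cube so that*

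(i) *$[Q(f)-Q(h)]_s\le L\|f-h\|_s$, the left side being taken on the cube and the right side on $R^n$;*

(ii) *$Q(f)$ is convex on each $I_j$;*

(iii) *$Q(v)=v$ if $v$ is constant on $I_j+t\mathbf e_n$ for each $j$ and each sufficiently small $|t|$.*

*Proof.* It suffices to construct, for $N=1$, an $L$-Lipschitzian mapping $Q:C^\infty\to B^s$ satisfying (ii) and (iii). For general $N$, one applies this to the segments $I_j/N$ and takes $N^sQ(f_N)(X/N)$, where $f_N(X)=N^{-s}f(NX)$. This scaling preserves $[\cdot]_s$, and $\|f_N\|_s\le\|f\|_s$ on $R^n$.

For small $\tau$, the segments $I_j^\tau=I_j+j\tau\mathbf e_n$ lie in $S$ and in distinct hyperplanes $x_n=z_j$. For a given $j$, take orthonormal coordinates $(a,Y)\in R\times R^{n-1}$ in which $I_j^\tau=J\times\{0\}$. Let $\zeta$ be smooth, with $\zeta=0$ on $J$ and $\zeta''>0$ outside $J$. Let $b(a)=b_0-a^2$, with $b_0$ so large that $b>0$ on $\bar S$. Put

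$$\varphi_j=|Y|^2/b(a)+\zeta(a).$$

Its second derivative in the direction $(\dot a,\dot Y)$ is

$$\frac2b\Big|\dot Y-\frac{b'}b\dot aY\Big|^2+\Big(\frac{2|Y|^2}{b^2}+\zeta''\Big)\dot a^2.$$

For a nonzero direction, this is positive except at points of $I_j^\tau$ in the direction of that segment.

Let $\chi_1,\dots,\chi_q$ be a smooth partition of unity on $R$ with $\chi_j=1$ on an open interval about $z_j$. Set

$$H=\sum_j\chi_j(x_n)\varphi_j+M_0x_n^2.$$

In the open slab over the $j$th interval, $H=\varphi_j+M_0x_n^2$. On the compact part of $\bar S$ outside these slabs, the Hessian of the sum is positive definite on $\mathbf e_n^\perp$. For large $M_0$, the Hessian of $H$ is therefore positive definite there. Thus $H$ is smooth near $\bar S$, convex on $\bar S$, and constant on each $I_j^\tau$. For $X\in\bar S$ and $|w|=1$, the form $D^2H(X)(w,w)$ vanishes only on the compact set $\Sigma$ of pairs with $X$ in some $I_j^\tau$ and $w$ parallel to it.

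Consider all smooth $v$ which are constant on each $I_j^\tau$ and whose second and third derivatives are bounded by $1/\tau$ on $S$. On $\Sigma$, the second derivative of $v+\tau|X|^2$ in the direction $w$ equals $2\tau$. It is therefore positive on a neighborhood of $\Sigma$ independent of $v$. Outside that neighborhood, $D^2H(X)(w,w)$ has a positive lower bound. Hence there is $M>0$ such that $MH+v+\tau|X|^2$ is convex on $S$ for all these $v$.

Let $Q_\tau(f)=T(MH+f)-MH$. This mapping is $L$-Lipschitzian, vanishes at 0, and has values convex on each $I_j^\tau$. If $v$ is as in (iii), then $Q_\tau$ fixes $v+\tau|X|^2$ for small $\tau$, and so $\|Q_\tau(v)-v\|_s\to0$. The mapping $Q=\operatorname{Lim}Q_\tau$ has the required properties. ∎

In both parts of the proof of the theorem we assume, by Lemma 2.1, that an $L$-Lipschitzian retraction exists. We fix $k$ and derive $k/2\le CL$, which is a contradiction for large $k$.

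*Proof of Theorem 4.1*(i). Write $x=x_1$ and $z=x_n$, and work in the $(x,z)$-plane. Let $0<\eta\le1/8$. To the column $c=\sum_{j<k}c_j2^j$, where $c_j\in\{0,1\}$, assign the point

$$t_c=\frac12+\sum_{j<k}c_j\eta^{k-j}.$$

The points of a block of length $2^j$ span an interval of length at most $2\eta^{k-j+1}$. This interval is at distance at least $\eta^{k-j}/2$ from all other points $t_c$ and from all nonzero integer translates of the points $t_c$. For a vertex $p$ with this block, enlarge the interval by $\eta^{k-j}/8$ on each side and call the result $J_p$. Then $J_p\subset(0,1)$.

Choose a smooth 1-periodic partition of unity $\{\chi_c\}$ with $\chi_c(t_c)=1$, as follows. In each gap between consecutive points of the periodic set, only the two functions belonging to its endpoints are nonzero, and they vary only in the middle third. Then $\chi_c=0$ on $J_p$ unless $c$ belongs to the block of $p$. Put

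$$F\xi(x,z)=\delta\sum_{c,i}\xi(c,i)\chi_c(x)\theta(z/\delta-i).$$

We have $|\partial_zF\xi|\le C|\xi|_\infty$. Choose $0<\delta\le1/m$ so small that $m\delta\sum_c|\chi_c'|\le1$. Then $\|F\xi\|_1\le C|\xi|_\infty$ on $R^n$.

Choose an integer $N\ge2/(m\delta)$. Apply Proposition 4.1 to the segment $[0,N]\times\{0\}$ and to all segments

$$(J_p+t)\times\{i\delta\},\qquad t=0,\dots,N-1,$$

where $i$ is the height of $p$. For $g=Q(F\xi)$, define

$$\tilde g(x,z)=\frac1N\sum_{t=0}^{N-1}g(x+t,z),\qquad\Phi_\eta(\xi)(c,i)=\frac{\tilde g(t_c,(i+1)\delta)-\tilde g(t_c,i\delta)}\delta.$$

The mapping $\Phi_\eta$ is $CL$-Lipschitzian.

Suppose that $\xi=du$, with $u=0$ at the single vertex of height 0. Then $F\xi$ vanishes near $z=0$, and equals $\delta u(p)$ for $x\in J_p+\mathbb Z$ and $z$ near $i\delta$. Hence $Q(F\xi)=F\xi$ and $\Phi_\eta(du)=du$.

Now let $\xi$ be arbitrary. The function $g$ has Lipschitz constant at most $A=CL|\xi|_\infty$. The slope of $g(\cdot,0)$ is nondecreasing on $[0,N]$ and increases by at most $2A$ in all. So the slope of $\tilde g(\cdot,0)$ increases by at most $2A/N$ on $[0,1]$, and $\tilde g(\cdot,0)$ is within $2A/N$ of an affine function $l(x)$ there. Thus $G=\tilde g-l$ satisfies

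$$|G|\le2A/N+Am\delta\le2Am\delta\qquad\text{on }[0,1]\times[0,m\delta].$$

A convex function bounded in absolute value by $b$ on an interval has slopes of absolute value at most $2b/d$ at distance at least $d$ from the ends. Apply this to $G(\cdot,i\delta)$ on $J_p$, with $d=\eta^{k-j}/8$. As $c$ ranges over the block of $p$, the numbers $G(t_c,i\delta)$ differ by at most $64Am\delta\eta$. Let $\delta u(p)$ be one of them. Then

$$|\Phi_\eta(\xi)-du|_\infty\le128Am\eta.$$

Letting $\eta\to0$ and applying Proposition 2.1, we obtain $k/2\le CL$. ∎

*Proof of Theorem 4.1*(ii). We work in the subspace with coordinates $(x,y,z)=(x_1,x_2,x_3)$, which is orthogonal to $\mathbf e_n$. Choose distinct numbers $a_p\in(0,1)$ for the vertices and distinct numbers $z_e\in(0,1)$ for the edges. Put $P_e=(a_{e^+},a_{e^-},z_e)$. For small $\delta>0$, let $A_p$ be the union of the following lines:

- the line $x=y=a_p$;
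- the line $x=a_p$, $z=z_e$, for each edge with $e^+=p$;
- the two lines $y=a_p$, $z=z_e\pm\delta$, for each edge with $e^-=p$.

The first line meets all the others. Also $P_e\in A_{e^+}$ and $P_e\pm\delta\mathbf e_3\in A_{e^-}$. Define

$$\lambda_e(g)=g(P_e)-\tfrac12\big(g(P_e+\delta\mathbf e_3)+g(P_e-\delta\mathbf e_3)\big).$$

This functional annihilates affine functions, and (2.2) gives $|\lambda_e(g)|\le\delta^s[g]_s$ for $0<s<2$.

Let $\beta_p$ be smooth and 1-periodic, with values in $[0,1]$, equal to 1 at $a_p$ and to 0 at the other points $a_{p'}$. Put $\sigma_{e,\delta}(z)=1-\theta(\operatorname{dist}(z,z_e+\mathbb Z)/\delta)$ and

$$F_\delta\xi=\delta^s\sum_e\xi(e)\beta_{e^+}(x)\beta_{e^-}(y)\sigma_{e,\delta}(z).$$

For small $\delta$, the summands have disjoint supports and $|\beta_p^{(j)}|\le\delta^{-j}$ for $j\le r$. Then (2.1) gives $\|F_\delta\xi\|_s\le C|\xi|_\infty$ on $R^n$.

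Let $\kappa=\min\{1,2-s\}>0$, and choose integers $N=N(\delta)$ with $\delta^{-s}N^{-\kappa}\to0$. Apply Proposition 4.1 to the parts in $[-2N,2N]^3$ of all integer translates of the above lines. For $g=Q(F_\delta\xi)$ and $X\in[-1,2]^3$, set

$$\tilde g(X)=N^{-3}\sum_{t\in\{0,\dots,N-1\}^3}g(X+t),\qquad\Phi_\delta(\xi)(e)=\delta^{-s}\lambda_e(\tilde g).$$

Again $\Phi_\delta$ is $CL$-Lipschitzian.

We show that $\Phi_\delta(\xi)$ approaches $W$. We have $[g]_s\le A=CL|\xi|_\infty$. For $j=1,2,3$, let $D_j(X)=\tilde g(X+\mathbf e_j)-\tilde g(X)$. By telescoping, $ND_j$ is an average of functions

$$g(X+t+N\mathbf e_j)-g(X+t),\qquad t_j=0.$$

If $s\le1$, each has oscillation at most $CA$ on $[-1,1]^3$. If $s>1$, each has gradient bounded by $CAN^{s-1}$. In either case, $D_j$ has oscillation at most $\rho=CAN^{-\kappa}$ on that cube. Hence $G(X)=\tilde g(X)-\sum_jD_j(0)x_j$ satisfies

$$|G(X+\mathbf e_j)-G(X)|\le\rho,\qquad X\in[-1,1]^3.$$

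Restrict $G$ to a line of $A_p$, parametrized by the coordinate which varies on it. The restriction is convex on $[-1,2]$. For $0\le t<t'\le1$, it follows that

$$-\rho\le G(t')-G(t'-1)\le\frac{G(t')-G(t)}{t'-t}\le G(t+1)-G(t)\le\rho.$$

Put $u(p)=\delta^{-s}G(a_p,a_p,0)$. Then $|G-\delta^su(p)|\le2\rho$ on $A_p\cap[0,1]^3$. Since $\lambda_e(\tilde g)=\lambda_e(G)$,

$$\operatorname{dist}(\Phi_\delta(\xi),W)\le|\Phi_\delta(\xi)-du|_\infty\le4\delta^{-s}\rho\to0.$$

Finally, let $u$ be any function on the vertices. Fix a small $\delta_0$ for which the functions $\sigma_{e,\delta_0}$ have disjoint supports, and put

$$U(x)=\sum_pu(p)\beta_p(x),\qquad w=U(x)+\sum_e\sigma_{e,\delta_0}(z)\beta_{e^-}(y)\big(u(e^-)-U(x)\big).$$

For $\delta\le\delta_0/3$, the periodic function $v=w+\delta^{-s}F_\delta(du)$ equals $u(p)$ on $A_p$. We check this on the three kinds of lines.

- On $x=y=a_p$, we have $w=u(p)$ and $F_\delta(du)=0$.
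- On $x=a_{e^+}$, $z=z_e$, we have $w=u(e^+)-du(e)\beta_{e^-}(y)$ and $\delta^{-s}F_\delta(du)=du(e)\beta_{e^-}(y)$.
- On $y=a_{e^-}$, $z=z_e\pm\delta$, we have $w=u(e^-)$ and $F_\delta(du)=0$.

As $v$ does not depend on $x_n$, Proposition 4.1 gives $Q(\delta^sv)=\delta^sv$. Averaging leaves $v$ unchanged, and $\lambda_e(v)=du(e)$. Therefore

$$|\Phi_\delta(du)-du|_\infty\le[Q(F_\delta(du))-Q(\delta^sv)]_s\le L\delta^s\|w\|_s\to0,$$

where the last norm is taken on $R^n$. Proposition 2.1 gives $k/2\le CL$. ∎

## 5. Two Positive Results

The following elementary constructions mark the limits of Theorems 3.1 and 4.1.

**THEOREM 5.1.** *A Lipschitzian mapping of $B^s$ onto $K\cap B^s$ which fixes $K\cap B^s$ exists*

(i) *for the convex problem, if $s\ge2$;*

(ii) *for both problems, if $n=s=1$.*

*Proof.* (i) Let $\mu(f)$ be the least $\mu\ge0$ for which $f+\mu|X|^2$ is convex. The gradient of $f$ has Lipschitz constant at most $C\|f\|_s$, so $\mu(f)\le C\|f\|_s$. Since $\mu$ is subadditive, $|\mu(f)-\mu(h)|\le C\|f-h\|_s$. Take $T(f)=f+\mu(f)|X|^2$.

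(ii) Let $S=(a,b)$. We take $T(f)(x)=f(a+)+\int_a^xV(f')$, with a suitable Lipschitzian mapping $V$ of $L_\infty(a,b)$ into itself.

For the convex problem, let $V(w)(x)$ be the essential supremum of $w$ on $(a,x)$. This mapping is nonexpansive, has nondecreasing values, and fixes nondecreasing functions almost everywhere.

A Lipschitz function is quasi-convex exactly when, for some $c\in[a,b]$, it is nonincreasing on $(a,c)$ and nondecreasing on $(c,b)$. Let $\mu(w)$ be the least $\mu\ge0$ such that, for some $c\in[a,b]$, we have $w\le\mu$ almost everywhere on $(a,c)$ and $w\ge-\mu$ almost everywhere on $(c,b)$. The minimum is attained by compactness of $[a,b]$, and $\mu$ is nonexpansive. The mapping

$$V(w)=\operatorname{sgn}(w)\,(|w|-\mu(w))_+$$

is 2-Lipschitzian. Its values have the required sign pattern, and it fixes every $w$ having that pattern. ∎

Combining the above theorems with the nonexpansive retractions of [12] for $s=0$, we obtain the following classification.

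**COROLLARY 5.1.** *Let $S\subset R^n$ be nonempty, bounded, open, and convex.*

(i) *For either problem, a Lipschitzian retraction of order 1 exists if and only if $n=1$.*

(ii) *For the quasi-convex problem with $n\ge2$, a Lipschitzian retraction of order $s\ge0$ exists if and only if $s=0$.*

(iii) *For the convex problem with $n\ge4$, a Lipschitzian retraction of order $s\ge0$ exists if and only if $s=0$ or $s\ge2$.*

*The same statements hold with "uniformly continuous" in place of "Lipschitzian."*

For $n\ge2$, the only cases not decided here are those of the convex problem with $n\in\{2,3\}$ and $s\in(0,1)\cup(1,2)$.

## References

1. N. E. AGUILERA AND P. MORIN, Approximating optimization problems over convex functions, *Numer. Math.* **111** (2008), 1–34.
2. K. J. ARROW AND A. C. ENTHOVEN, Quasi-concave programming, *Econometrica* **29** (1961), 779–800.
3. Y. BENYAMINI AND J. LINDENSTRAUSS, "Geometric Nonlinear Functional Analysis," Vol. 1, Amer. Math. Soc., Providence, R.I., 2000.
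4. S. J. DILWORTH, D. KUTZAROVA, AND M. I. OSTROVSKII, Lipschitz-free spaces on finite metric spaces, *Canad. J. Math.* **72** (2020), 774–804.
5. S. J. DILWORTH, D. KUTZAROVA, AND M. I. OSTROVSKII, Analysis on Laakso graphs with application to the structure of transportation cost spaces, arXiv:2007.07949.
6. A. GRIEWANK AND P. J. RABIER, On the smoothness of convex envelopes, *Trans. Amer. Math. Soc.* **322** (1990), 691–709.
7. A. GUPTA, I. NEWMAN, Y. RABINOVICH, AND A. SINCLAIR, Cuts, trees and $\ell_1$-embeddings of graphs, *Combinatorica* **24** (2004), 233–269.
8. P. HÁJEK AND R. MEDINA, Compact retractions and Schauder decompositions in Banach spaces, arXiv:2106.00331.
9. B. KIRCHHEIM AND J. KRISTENSEN, Differentiability of convex envelopes, *C. R. Acad. Sci. Paris Sér. I Math.* **333** (2001), 725–728.
10. J. LINDENSTRAUSS, On nonlinear projections in Banach spaces, *Michigan Math. J.* **11** (1964), 263–287.
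11. V. A. UBHAYA, Lipschitz condition in minimum norm problems on bounded functions, *J. Approx. Theory* **45** (1985), 201–218.
12. V. A. UBHAYA, Uniform approximation by quasi-convex and convex functions, *J. Approx. Theory* **55** (1988), 326–336.
13. V. A. UBHAYA, Lipschitzian selections in approximation from nonconvex sets of bounded functions, *J. Approx. Theory* **56** (1989), 217–224.
14. V. A. UBHAYA, Lipschitzian selections in best approximation by continuous functions, *J. Approx. Theory* **61** (1990), 40–52.
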